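# When Multi-Layer Message Passing Learns Forces: A Sharp Overlap Threshold for Graph Neural Network Interatomic Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ming and Wang proved that invariant 3-body message passing approximates every local potential energy on generic configurations in which the neighborhoods of bonded atoms share four non-coplanar atoms. We determine how far this extends to forces and Hessians in a thermal ensemble. We construct an eight-atom ensemble in which their hypotheses hold almost surely, yet the product of the root-mean-square energy and force errors is bounded below, uniformly over all depths, widths and weights. More generally, $m$ shared atoms guarantee approximation with $\kappa$ derivatives in $L^p$, $1<p<\infty$, if and only if $m\ge\kappa p+3$. In mean square, forces therefore require five shared atoms and Hessians seven. Below the threshold we find the exact exponent of the trade-off between the two errors. The proof also shows that the 3-body descriptor of $n\ge4$ neighbors is degenerate on a set of codimension exactly $n-2$, which answers a question of Pozdnyakov et al.

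## 1. Introduction

Machine-learned interatomic potentials (MLIPs) are used mainly through their derivatives. Molecular dynamics needs forces, and vibrational analysis needs Hessians. These models are accordingly trained and tested on mean-square energy and force errors over thermally sampled configurations. Can a graph neural network (GNN) whose cutoff $r_c$ is smaller than the interaction range $R_c$ make both errors small at once?

Existing theory approaches this question through *completeness*, the ability to separate inequivalent structures. Pozdnyakov et al. [16] found distinct environments with equal 3-body descriptors. Further degeneracies are known for distance-based GNNs [15], for correlations of up to seven neighbors [6], and for models of limited angular resolution [6, 9]. Degeneracies have been observed to harm the fit on nearby structures [15, 16] and to produce singular Jacobians [17].

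On the positive side, several invariant architectures are complete on fully connected graphs [11]. On sparse graphs, Joshi et al. [10] showed that invariant layers are weaker than equivariant ones, and Sverdlov and Dym [18] characterized generic separation by distance-based networks through global rigidity. The work closest to ours is that of Ming and Wang [12]. Their $L$-layer Hypergraph Neural Network (HGNN) approximates every local energy whose range is covered by $L$ hops, uniformly on compact sets of generic environments that satisfy an *overlap condition*. This condition asks that the closed neighborhoods of two bonded atoms share four non-coplanar atoms. They note that thermal samples are generic with probability one, and they leave the approximation of derivatives open.

Two gaps separate these results from the errors measured in practice. First, a set of probability zero can be ignored when approximating energies in mean square, but not always when approximating their derivatives. What matters is its codimension, and the set excluded in [12] has codimension one. Second, the codimension of the set on which a 3-body model actually fails was not known even for one layer. For $n$ neighbors, the results of [16] place it between $2$ and $n-2$. That paper asks for a tight bound, and in particular whether the codimension grows with $n$.

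We settle both questions. Let $m\ge4$ be a lower bound on the number of atoms shared by the closed neighborhoods of two bonded atoms.

**Main result (see Theorem 6.1).** *If $m\ge\kappa p+3$, the $L$-layer HGNN approximates every $C^\kappa$ local energy whose range is covered by $L$ hops, together with its derivatives up to order $\kappa$, in $L^p$ of the ensemble. If $m<\kappa p+3$, an energy error $\delta$ can be achieved with derivative error $O(\delta^{\,1-\kappa p/(m-3)})$. For an explicit pair potential and Gibbs ensemble, no network of any depth does better.*

For root-mean-square errors, the worst-case derivative errors at energy error $\delta\to0$ are as follows.

| Shared atoms $m$ | 4, as in [12] | 5 | 6 | 7 or more |
|---|---|---|---|---|
| Forces | $\asymp\delta^{-1}$ | $\to0$ | $\to0$ | $\to0$ |
| Forces and Hessians | $\asymp\delta^{-3}$ | $\asymp\delta^{-1}$ | $\asymp\delta^{-1/3}$ | $\to0$ |

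Thus, when the hypotheses of [12] hold only almost surely, convergence of the energies can compel the forces to diverge. The lower bound also covers DPA3 [20], CHGNet [5] and ALIGNN [4], in the forms described in [12]. The upper bound uses the same depth as [12]. It needs no genericity assumption, allows atoms to cross the cutoff, and is uniform in the number of atoms.

In §2 we fix the models and the errors. The lower bound is proved in §3, and the codimension of the 3-body degeneracies is computed in §4. In §5 we construct the approximating networks. The main theorem and its consequence for DPA3 are in §6, and §7 discusses their scope.

## 2. Interatomic Potentials in Thermal Ensembles

Throughout, $m\ge4$ and $\kappa\ge1$ are integers, $1<p<\infty$, and
$$q=m-3.$$

### 2.1. Environments and target function class

A *configuration* consists of $N$ atoms at distinct positions $r_j\in\mathbb R^3$, with types from a finite set. An *environment* consists of a center, atom $0$, at the origin and further atoms at distinct nonzero positions $x=(x_1,\dots,x_n)$, listed by nondecreasing type. The environments with given types form a *stratum*, which is an open subset of $\mathbb R^{3n}$. The group $G$ generated by $O(3)$ and the type-preserving permutations acts orthogonally on each stratum.

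The target class $\mathcal F^\kappa_{R_c}$ consists of the $G$-invariant functions $\varepsilon$ that are $C^\kappa$ on each stratum and do not change when an atom with $|x_i|\ge R_c$ is deleted. The total energy is $E=\sum_j\varepsilon(x^{(j)})$, where $x^{(j)}$ is the configuration seen from atom $j$.

### 2.2. Hypergraph neural networks

Atoms $j\ne k$ are *bonded* if their distance $d_{jk}$ is less than $r_c$. Write $\mathcal N(j)$ for the atoms bonded to $j$, and $\mathcal N[j]=\mathcal N(j)\cup\{j\}$. Starting from type embeddings $n_j^{(0)}$, the HGNN of [12] computes
$$
n_j^{(l)}=\psi_l\Big(\sum_{i\ne k\in\mathcal N(j)}s(d_{ji})\,s(d_{jk})\,\rho_l(t_{ik})\Big),\qquad
t_{ik}=\big(n_j^{(l-1)},n_i^{(l-1)},n_k^{(l-1)},d_{ji},d_{jk},\cos\theta_{ijk}\big). \tag{2.1}
$$
The energy of atom $j$ is a readout of $n_j^{(L)}$. The maps $\rho_l$, $\psi_l$ and the readout are multi-layer perceptrons (MLPs) with a smooth nonpolynomial activation. The switch function $s$ is smooth and positive on $[0,r_c)$, and its extension by zero is $C^\kappa$.

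The lower bound applies to a much larger class.

**Definition 2.1 (Two-hop model).** A continuous energy $\hat E$ is a *two-hop model* if it is determined by the types, the bond graph, and the distances between atoms at most two bonds apart.

A bond angle is a function of three such distances. Hence the HGNN, and DPA3, CHGNet and ALIGNN as described in [12], are two-hop models at every depth. So is any continuous network, of any body order, whose geometric inputs are Euclidean invariants of the individual sets $\mathcal N[j]$.

### 2.3. Ensembles and errors

Fix $0<r_0<r_1<r_c$, a depth $L\ge1$, and a constant $\xi>0$.

**Definition 2.2 (Admissible ensemble).** A configuration is *$m$-admissible* if:

- **(A1)** all distances are at least $r_0$;
- **(A2)** every atom has a bond, and every bond has at least $m-2$ further atoms at distance at most $r_1$ from both of its ends;
- **(A3)** any two atoms closer than $R_c$ are joined by a chain of at most $L$ steps, each of length at most $r_1$.

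An *$m$-admissible ensemble* is a probability measure on the $m$-admissible configurations of some number $N$ of atoms such that, for all $n\ge1$ and all measurable $g\ge0$,
$$
\frac1N\,\mathbb E\sum_{j,i_1,\dots,i_n\ \text{distinct}}g(r_{i_1}-r_j,\dots,r_{i_n}-r_j)\le\xi^n\int_{\mathbb R^{3n}}g. \tag{2.2}
$$

Condition (2.2) is a bound on the correlation functions. Every measure with bounded density and bounded support satisfies it for some $\xi$.

The case $m=4$ is the setting of [12]. Almost every $4$-admissible configuration satisfies the genericity, overlap and connectivity conditions of that paper. Conversely, a configuration satisfying those conditions at depth $L$ is $4$-admissible once $r_0$ is small and $r_1$ is close to $r_c$.

For a model $\hat E$, put $u=\hat E-E$. The energy and derivative errors per atom are
$$
e_0=\big(\mathbb E|u/N|^p\big)^{1/p},\qquad
e_\kappa=\Big(\frac1N\sum_{1\le|\alpha|\le\kappa}\mathbb E|\partial^\alpha u|^p\Big)^{1/p}.
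$$
Derivatives are taken in the weak sense, and $e_\kappa=\infty$ if they do not exist. For $p=2$, the numbers $e_0$ and $e_1$ are the usual root-mean-square energy and force errors.

## 3. An Energy–Force Lower Bound

### 3.1. The ladder ensemble

Take four *rungs*, which are segments parallel to the second coordinate axis with second coordinate in $[0,1]$. Their first and third coordinates are
$$
\big(-1,\tfrac{\sqrt3}{2}\big),\qquad\big(-\tfrac12,0\big),\qquad\big(\tfrac12,0\big),\qquad\big(\tfrac12+\cos\varphi,\ \sin\varphi\big),\qquad|\varphi|\le\tfrac\pi3 .
$$
Place $\lceil m/2\rceil$, $\lfloor m/2\rfloor$, $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ atoms of one type on them, equally spaced and including the endpoints. Let $r^\pm$ be the configurations with $\varphi=\pm\pi/3$. For $m=4$ they consist of three fused unit squares, as in the carbon skeletons of *syn*- and *anti*-[3]-ladderane.

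Set $r_1=1.5$, $r_c=1.6$, $R_c=4$ and $L=3$. For every $\varphi$, atoms on equal or consecutive rungs are at distance at most $\sqrt2$, and all other pairs are at distance at least $\sqrt3$. Each bond lies in two consecutive rungs, which together carry $m$ atoms. We can therefore cover the path from $r^+$ to $r^-$ by a connected finite union $\Omega\subset\mathbb R^{6m}$ of small open balls, on which the bond graph is constant and every configuration is $m$-admissible with $r_0=1/m$.

Let $E=\sum_{i<k}\phi(d_{ik})$, where $\phi$ is smooth, strictly increasing on $[2,3]$, and zero on $[4,\infty)$. A smoothly truncated Lennard-Jones potential with its minimum at $1$ is an example. The Gibbs measure of $E$ on $\Omega$, at any positive temperature, is an $m$-admissible ensemble for a suitable $\xi$. We call it the *ladder ensemble*.

### 3.2. The trade-off inequality

The proof reflects one end of the ladder in a plane through the middle atoms. This is the partial reflection used by Hendrickson [8] in rigidity theory. Here it preserves the two-hop distances only on a null set, and a Sobolev trace inequality measures the cost of that set.

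**Theorem 3.1 (Lower bound).** *Let $\kappa p>q$. For the ladder ensemble, and for any other probability density bounded below by a positive constant on $\Omega$, there is $c>0$ such that every two-hop model satisfies*
$$
e_\kappa\ \ge\ c\,\max\big\{1,\ e_0^{\,1-\kappa p/q}\big\}.
$$
*In particular, $e_1\ge c$ and $e_0\,e_1\ge c$ when $m=4$ and $p=2$.*

*Proof.* We may assume $e_\kappa<\infty$. No constant below depends on the model.

*Step 1: the reflection.* Fix three atoms on rungs 2 and 3 that are not collinear in $r^+$, and let $\Pi$ be the plane through them. Let $\eta\in\mathbb R^q$ list the signed distances from $\Pi$ of the other $q$ atoms on these two rungs. Let $\tau$ reflect the atoms of rung 4 in $\Pi$ and leave all other atoms in place. Then $\tau$ is a smooth involution with $\tau r^+=r^-$.

Only the distances between rungs 1 and 4 differ in $r^+$ and $r^-$. They lie in $[2,\sqrt5]$ for $r^+$ and in $[\sqrt7,\sqrt8]$ for $r^-$. Hence $E(r^-)>E(r^+)$.

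The map $\eta$ is a submersion, so it is part of a smooth chart $(y,\eta)\in Y\times B_{h_0}$ on a neighborhood $U$ of $r^+$. Here $B_h\subset\mathbb R^q$ is the ball of radius $h$ about $0$. Shrink $U$ so that the chart and $\tau$ extend beyond its closure, $U$ and $\tau U$ are relatively compact in $\Omega$, and $E\circ\tau-E\ge\gamma>0$ on $U$.

When $\eta=0$, the map $\tau$ fixes rungs 1, 2, 3 and acts on rungs 2, 3, 4 as an isometry. Rungs 1 and 4 are three bonds apart, so $\hat E\circ\tau=\hat E$ there. The continuous function $w=u-u\circ\tau$ therefore satisfies
$$
w(y,0)\ge\gamma\qquad(y\in Y). \tag{3.1}
$$

*Step 2: norms of $w$.* Put $A=\|w\|_{L^p}$ and $A'=\|w\|_{W^{\kappa,p}}$, computed in the chart. Then $0<A\le A'$ and $A\le Ce_0$. The function $w$ is unchanged if the mean $\bar u$ over $\Omega$ is subtracted from $u$. The Poincaré inequality holds on a connected finite union of balls, so
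$$
A'\le C\|u-\bar u\|_{W^{\kappa,p}(\Omega)}\le Ce_\kappa .
$$

*Step 3: the trace.* Since $\kappa p>q$, the space $W^{\kappa,p}(B_1)$ embeds in the bounded continuous functions. By scaling, for $0<h\le h_0$ and almost every $y$,
$$
|w(y,0)|^p\le C\Big(h^{-q}\int_{B_h}|w|^p\,d\eta+h^{\kappa p-q}\int_{B_h}|D_\eta^\kappa w|^p\,d\eta\Big).
$$
Integrating over $Y$ and using (3.1) gives $\gamma\le C(h^{-q/p}A+h^{\kappa-q/p}A')$. The choice $h=h_0(A/A')^{1/\kappa}$ yields
$$
\gamma\le C\,A^{1-\vartheta}(A')^{\vartheta},\qquad\vartheta=\frac q{\kappa p}<1 .
$$
Thus $A'\ge c$ and $A'\ge cA^{1-\kappa p/q}$. The last exponent is negative, so Step 2 completes the proof. ∎

## 4. Degeneracy of 3-Body Representations

To match Theorem 3.1 we must show that the HGNN loses information only in codimension $q$. An atom may have as few as $n=m-1$ neighbors, so for a single layer we need codimension $n-2$.

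A *star* is a tuple $X=(x_1,\dots,x_n)$ of distinct nonzero vectors in $\mathbb R^3$. Given labels $c_1,\dots,c_n$, its *descriptor* is the multiset of the tuples
$$
(c_i,\ c_k,\ |x_i|,\ |x_k|,\ x_i\cdot x_k),\qquad i\ne k .
$$
An ordered pair $(i,k)$ with $i\ne k$ is *simple* if no other such pair has the same triple $(|x_i|,|x_k|,x_i\cdot x_k)$.

**Definition 4.1 (Regular star).** A star $X$ is *regular* if:

- **(R1)** for every labeling of $X$, each labeled star with the same descriptor is, up to order, the image of the labeled star $X$ under an orthogonal map;
- **(R2)** every index belongs to a simple pair, and any velocities $v_1,\dots,v_n$ that keep the lengths and the inner products of simple pairs stationary form an infinitesimal rotation.

**Theorem 4.2 (Codimension of the degenerate set).** *For $n\ge3$, the stars that are not regular form a semialgebraic set of codimension at least $n-2$ in $\mathbb R^{3n}$.*

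The bound is attained for every $n\ge4$, already by failures of (R1). Indeed, the degenerate family in [16, Fig. 1b] has codimension two for four neighbors, and each further neighbor in its bisecting plane adds one.

### 4.1. Shells and free shells

As in the reconstruction of generic point sets from unlabeled distances [3, 7], we study the algebraic relations among the measurements. Here the points are not generic, so we keep track of transcendence degrees.

Fix a labeled star $X$. A *shell* is a maximal set of indices with a common label and a common length. For a family $J$ of shells, let $X_J$ be the corresponding vectors. Let $\mathbb F_J$ be the field of real numbers algebraic over the field generated by their coordinates.

The coordinates of a further shell $S$ have transcendence degree at most $2|S|+1$ over $\mathbb F_J$. We call $S$ *free over $J$* if equality holds. Three facts will be used.

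**(F1)** A shell free over $J$ is free over every subfamily of $J$. If each of three shells is free over those before it, then each is free over the other two, by additivity of the transcendence degree. We call such a triple *independent*.

**(F2)** If $S$ is free over $J$, a polynomial over $\mathbb F_J$ that vanishes at $X_S$ vanishes at every tuple of vectors of equal length. In particular, the coordinates of $X_S$ are linearly independent over $\mathbb F_J$.

To see this, write $x_i=\ell\,\sigma(w_i)$ for $i\in S$. Here $w_i\in\mathbb R^2$, and $\sigma$ is an inverse stereographic projection with rational coefficients whose pole avoids the directions of $X_S$. The $2|S|+1$ parameters $\ell,w_i$ are algebraically independent over $\mathbb F_J$. The polynomial thus vanishes for all parameter values, and the claim follows by continuity.

**(F3)** Let $S$ be free over $J$ and $A\in J$. By (F2), the numbers $x_a\cdot x_i$ with $(a,i)\in A\times S$ are distinct, and no vector of $X_S$ lies in a proper subspace spanned by vectors of $X_J$. Hence an orthogonal map that preserves both sets $X_A$ and $X_S$ fixes all their vectors. If $|S|\ge2$, these vectors span $\mathbb R^3$, by (F2) applied to a determinant.

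Now let $Y$ be a labeled star with the same descriptor as $X$. Its shells correspond to those of $X$ and have the same sizes. For any two shells, equal or not, the multisets of inner products agree. We call a family $J$ *matched* if one orthogonal map sends the set $X_A$ onto $Y_A$ for all $A\in J$. A family of singletons is always matched, since the two Gram matrices agree.

**Lemma 4.3 (A free shell forces a match).** *If $X_J$ spans $\mathbb R^3$ and $S$ is free over $J$, then $J\cup\{S\}$ is matched.*

*Proof.* Write $\mathbb F=\mathbb F_J$. The Gram matrix of $Y_J$ has entries in $\mathbb F$. By Gram–Schmidt, we may apply an orthogonal map to $Y$ so that $Y_J$ has coordinates in $\mathbb F$.

The inner products between $X_S$ and $X_J$ span a space of dimension $3|S|$ over $\mathbb F$. They are also the inner products between $Y_S$ and $Y_J$, so $Y_J$ spans $\mathbb R^3$. Solving for $y\in Y_S$ from its inner products with a basis in $Y_J$ gives
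$$
y=\sum_{i\in S}Q_ix_i,\qquad Q_i\in\mathbb F^{3\times3}.
$$
The length of $y$ is the common length of the $x_i$. By (F2), $|\sum_iQ_iu_i|^2=1$ for all unit vectors $u_i$. Varying the signs of the $u_i$ gives $Q_i^TQ_k=0$ for $i\ne k$. Varying one $u_i$ then shows that $Q_i^TQ_i$ is scalar. Consequently exactly one $Q_i$ is nonzero, and $y=Qx_i$ with $Q$ orthogonal.

Let $A\in J$ and $y'\in Y_A$. Then $x_i\cdot Q^Ty'=y\cdot y'=x_k\cdot x_a$ for some $k\in S$ and $a\in A$. Linear independence over $\mathbb F$ gives $Q^Ty'=x_a$. Hence $Y_A=QX_A$.

Any other element of $Y_S$ likewise has the form $Q'x_{i'}$. Its inner product with $y$ gives $x_i^TQ^TQ'x_{i'}=x_k\cdot x_{k'}$ for some $k\ne k'$ in $S$. By (F2), this identity persists when $X_S$ is replaced by arbitrary unit vectors. Varying signs gives $\{i,i'\}=\{k,k'\}$, and then $Q'=Q$. Hence $Y_S=QX_S$. ∎

### 4.2. Proof of Theorem 4.2

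Only finitely many patterns of labels are relevant. By the Tarski–Seidenberg theorem [2], the non-regular stars therefore form a semialgebraic set. If its dimension were at least $2n+3$, its projection to some $2n+3$ coordinates would have interior points. It would then contain a star whose coordinates have transcendence degree at least $2n+3$ over $\mathbb Q$. We show that every such star $X$ is regular.

A shell $S$ that is not free over its predecessors adds at most $2|S|$ to the transcendence degree. For any labeling, we conclude:

$(\ast)$ *In every ordering of the shells, at least three are free over their predecessors.*

In particular there is an independent triple. By (F3), every independent triple spans $\mathbb R^3$.

*Step 1: reduction of (R1) to four shells.* Let $Y$ have the same descriptor as $X$. Every independent triple is matched. This is clear for three singletons. Otherwise two of the three shells span $\mathbb R^3$ by (F3), and Lemma 4.3 applies.

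Fix an independent triple $B=\{B_1,B_2,B_3\}$, and move $Y$ so that it agrees with $X$ on these shells. Suppose, for a contradiction, that $Y_A\ne X_A$ for some shell $A$, and put $I=B\cup\{A\}$. By (F3), only the identity matches $B$, so no family containing $I$ is matched. By Lemma 4.3, no shell outside $I$ is free over $I$.

*Step 2: some shell of $I$ is free over the other three.* By Lemma 4.3, those three do not span $\mathbb R^3$. After renumbering they are $B_1,B_2,A$. By (F3), $B_1$ and $B_2$ are singletons spanning a plane, and $X_A$ lies in that plane. So $X_A$ has transcendence degree at most $|A|+1$ over $\mathbb F_B$. Adding the contributions of $B$, $A$ and the remaining shells gives
$$
2n+3\le2(n-|A|)+3+|A|+1 .
$$
Thus $|A|=1$. The vector in $Y_A$ has the same projection to the plane as the vector in $X_A$, and the same length. The two vectors are therefore equal, a contradiction.

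*Step 3: no shell of $I$ is free over the other three.* For $S\in I$, list $I\setminus\{S\}$ first and $S$ next. By $(\ast)$, the triple $I\setminus\{S\}$ is independent, so it is matched by some $g_S\in O(3)$. For $S\ne S'$ we have $g_S\ne g_{S'}$, since $I$ is not matched.

The map $g_S^{-1}g_{S'}$ is thus different from the identity and preserves each of the two remaining shells of $I$. By (F3), both are singletons. As $S$ and $S'$ were arbitrary, $I$ consists of singletons and is matched. This contradiction proves (R1).

*Step 4: proof of (R2).* Use a constant labeling, so that shells are determined by length. If $S$ is free over $\{A\}$, every pair in $A\times S$ is simple, by (F3). Listing the shell of an index first and applying $(\ast)$ shows that this index belongs to a simple pair.

Let $v$ be as in (R2), and let $i\ne i'$. We claim that $x_i\cdot x_{i'}$ is stationary. List the shell or shells of $i,i'$ first. If there are two and the second is free over the first, the pair is simple and the claim holds.

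Otherwise $(\ast)$ provides two later shells that are free over their predecessors. Choose an index $a$ in one and $b$ in the other. The five pairs in $\{i,i',a,b\}$ other than $\{i,i'\}$ are simple, and both $(x_i,x_a,x_b)$ and $(x_{i'},x_a,x_b)$ are bases. Subtract an infinitesimal rotation to arrange $v_a=v_b=0$. Then $v_i$ is orthogonal to the first basis and $v_{i'}$ to the second. Both vanish, which proves the claim.

The whole Gram matrix is therefore stationary. Since $X$ spans $\mathbb R^3$, the velocities form an infinitesimal rotation. ∎

## 5. HGNN Approximation with Derivatives

### 5.1. Smooth networks

A *smooth network* is an $L$-layer network of the form (2.1) with arbitrary smooth maps $\rho_l,\psi_l$ and an arbitrary $C^\kappa$ readout. Its *output* is the energy it assigns to the center of an environment.

**Lemma 5.1 (Reduction to smooth networks).** *A $C^\kappa$ function of the outputs of finitely many smooth networks is the output of a smooth network. On a compact set of environments, every such output is a uniform limit of HGNN outputs, together with its derivatives up to order $\kappa$.*

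*Proof.* For the first claim, concatenate the features. For the second, we use that MLPs with a smooth nonpolynomial activation approximate any $C^\kappa$ map, with its derivatives up to order $\kappa$, uniformly on compact sets [14, Theorem 4.1]. After extending $s$ by zero, the sum in (2.1) may run over all atoms other than $j$. Sums, products and compositions preserve this kind of convergence. ∎

In a smooth network, $s$ may be replaced by any smooth function that vanishes beyond some radius smaller than $r_c$. The quotient by $s$ is absorbed into $\rho_l$.

### 5.2. The exceptional set

For each stratum, let $Z$ be the closure in $\mathbb R^{3n}$ of the set of environments with one of the following properties:

- **(Z1)** the vectors from some atom to some set of at least $m-1$ other atoms form a star that is not regular;
- **(Z2)** an isometry other than the identity fixes one atom and sends $m-1$ other atoms to positions of atoms.

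**Lemma 5.2 (Size of the exceptional set).** *The set $Z$ is $G$-invariant and semialgebraic, and has codimension at least $q$.*

*Proof.* Invariance and semialgebraicity follow from the definitions, and closure preserves dimension [2]. Theorem 4.2 handles (Z1).

For (Z2), move the fixed atom to the origin, so that the isometry is some $g\in O(3)$. Fix one of the finitely many possibilities for the $m-1$ atoms and their images. Suppose that $f$ of these atoms are fixed. The other $m-1-f$ arrows from an atom to its image form paths and cycles of length at least two. After one arrow is deleted from each cycle, at least half of the arrows remain. The position at the head of each remaining arrow is determined by $g$ and the start of its path.

If $g$ is a reflection in a plane, it has two parameters, and each fixed atom satisfies one constraint. The codimension is then at least
$$\tfrac32(m-1-f)+f-2\ge m-3 .$$
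Otherwise $g$ has at most three parameters, and each fixed atom satisfies at least two constraints. The codimension is then at least
$$\tfrac32(m-1-f)+2f-3\ge\tfrac32(m-3).\qquad∎$$

### 5.3. Multi-layer reconstruction

Fix $r\in(r_1,r_c)$ and an integer $M$. In this subsection, bonds and neighborhoods refer to the radius $r$. The *depth* of an atom is its graph distance from the center, and an atom is *inner* if its depth is at most $L-1$. Let $\mathcal Y_r$ be the set of environments with at most $M$ atoms such that:

- **(Y1)** every atom has depth at most $L$;
- **(Y2)** no inner atom is at distance exactly $r$ from another atom;
- **(Y3)** each inner atom has at least $m-1$ neighbors, and $|\mathcal N[j]\cap\mathcal N[k]|\ge m$ for bonded inner atoms $j,k$.

Let $s_r$ be smooth, positive on $[0,r)$ and zero on $[r,\infty)$. Let $P$ list all monomials of degree at most $2M^2$. With distinct type embeddings, define
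$$
n_j^{(l)}=\sum_{i\ne k\in\mathcal N(j)}s_r(d_{ji})\,s_r(d_{jk})\,P(t_{ik}),\qquad\Phi_r=n_0^{(L)}. \tag{5.1}
$$
The next lemma aligns neighboring frames through their shared atoms, as in [12]. The shared atoms can no longer be identified by their distances, and the exclusion of (Z2) takes over this role.

**Lemma 5.3 (Reconstruction).** *Let $x\in\mathcal Y_r\setminus Z$. If $y\in\mathcal Y_r$ and $\Phi_r(y)=\Phi_r(x)$, then $y\in Gx$. Moreover, the kernel of $D\Phi_r(x)$ consists of the infinitesimal rotations.*

*Proof.* *Step 1: one layer.* The feature (5.1) lists the moments of a measure supported on at most $M^2$ points, and these moments determine the measure. The weight of a tuple is a known positive function of that tuple, so they also determine the multiset of the $t_{ik}$.

Suppose that an inner atom $j$ of $x$ and an atom $j'$ of $y$ have equal features at level $l\ge1$. Then they have equal features at level $l-1$, and by repetition equal types. By (R1), some isometry sends $j$ to $j'$ and $\mathcal N[j]$ onto $\mathcal N[j']$, preserving the features at level $l-1$.

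*Step 2: alignment.* Let $g$ be the isometry that Step 1 gives for the two centers. We claim that, for every atom $j$ of depth $d\le L-1$, it maps $\mathcal N[j]$ onto $\mathcal N[gj]$ and preserves the features at level $L-d-1$ there.

This holds for $d=0$. Suppose it holds for $j$, and let $k$ be an inner neighbor of $j$ of depth $d+1$. Step 1, applied to $k$ and $gk$, gives an isometry $g'$ with the required property at $k$. The map $g$ sends $\mathcal N[j]\cap\mathcal N[k]$ into $\mathcal N[gk]=g'\mathcal N[k]$. Thus $g'^{-1}g$ fixes $k$ and sends at least $m-1$ other atoms of $x$ to atoms of $x$. Since $x\notin Z$, we have $g'=g$, and the claim follows.

By (Y1) for $x$ and for $y$, the map $g$ is a bijection between their atoms. It preserves the feature at level $L-d$ of each atom of depth $d$, and hence its type. So $y\in Gx$.

*Step 3: the differential.* Let a dot denote differentiation along a vector $v$ in the kernel. Suppose that $j$ is inner and $\dot n_j^{(l)}=0$, and let $(i,k)$ be a simple pair in the star of $j$. For a linear form $\lambda$, the polynomial
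$$
t\longmapsto\lambda(t-t_{ik})\prod_{(i',k')\ne(i,k)}|t-t_{i'k'}|^2
$$
has degree at most $2M^2$. It vanishes at all the tuples. Its gradient is a nonzero multiple of $\lambda$ at $t_{ik}$ and vanishes at the others. The corresponding linear combination of the equations $\dot n_j^{(l)}=0$ reads $\lambda(\dot t_{ik})=0$. Hence $\dot t_{ik}=0$.

By (R2), we obtain $\dot n_i^{(l-1)}=0$ for all $i\in\mathcal N(j)$, and $v$ restricts to an infinitesimal rigid motion on $\mathcal N[j]$. Induction on the depth gives this for every inner atom.

For bonded inner atoms $j,k$, the set $\mathcal N[j]\cap\mathcal N[k]$ is not coplanar, since reflection in its plane would give (Z2). The two rigid motions agree on this set and therefore coincide. So $v$ is a single infinitesimal rigid motion, which fixes the center. ∎

An invariant map that separates orbits and the directions transverse to them represents all differentiable invariant functions. This is the principle behind Nachbin's theorem [13], and we need the following form of it.

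**Lemma 5.4 (Exact representation away from $Z$).** *Let $K'\subset\mathcal Y_r$ be compact, and let $f$ be a $G$-invariant $C^\kappa$ function that vanishes in a neighborhood of $Z$. Then $f=F\circ\Phi_r$ on $K'$ for some $C^\kappa$ function $F$.*

*Proof.* By a partition of unity in feature space, it suffices to construct $F$ near each point $z\in\Phi_r(K')$. By compactness, any neighborhood of the fiber $K'\cap\Phi_r^{-1}(z)$ contains $K'\cap\Phi_r^{-1}(W)$ for some neighborhood $W$ of $z$. If the fiber lies in $Z$, we can therefore take $F=0$.

Otherwise the fiber contains some $x\notin Z$, and it lies in $Gx$ by Lemma 5.3. Let $\Sigma$ be a small ball about $x$ in the affine subspace orthogonal to the $O(3)$-orbit. The restriction of $\Phi_r$ to $\Sigma$ is an immersion at $x$. After shrinking $\Sigma$, it has a smooth left inverse $\Lambda$ defined near $z$. By invariance, $f=f\circ\Lambda\circ\Phi_r$ on $G\Sigma$, which is a neighborhood of the fiber. Take $F=f\circ\Lambda$. ∎

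### 5.4. Atoms crossing the cutoff

Put $\bar R=(L+1)r_c+R_c$. Let $K$ be the set of environments in the closed ball of radius $\bar R$ with these properties:

- (A1) holds, and (A3) holds for all pairs containing the center;
- every atom with $|x_j|<Lr_c$ has at least $m-1$ other atoms at distance at most $r_1$, and each of its bonds satisfies (A2).

These are closed conditions, and (A1) bounds the number of atoms by some $M$. Hence $K$ is compact.

An $m$-admissible configuration, seen from any atom and truncated at $\bar R$, lies in $K$. Indeed, (A2) first gives each atom a bond of length at most $r_1$. Applied to that bond, it gives $m-2$ more.

Condition (Y2) fails on a hypersurface. We avoid this loss by letting the network select a radius at which (Y2) holds. Let $\pi_r$ delete the atoms whose depth at radius $r$ exceeds $L$. For $r\in(r_1,r_c)$ and $x\in K$,
$$
\Phi_r(x)=\Phi_r(\pi_rx),\qquad\varepsilon(x)=\varepsilon(\pi_rx). \tag{5.2}
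$$
The first identity holds because there are $L$ layers, and the second follows from (A3).

**Lemma 5.5 (Selection of the radius).** *There are finitely many radii $\varrho_a\in(r_1,r_c)$, compact sets $K_a\subset K$, and smooth network outputs $\omega_a$ such that:*

1. *$\sum_a\omega_a=1$ on $K$, and $\omega_a$ vanishes near each point of $K\setminus K_a$;*
2. *$\pi_{\varrho_a}$ is a fixed coordinate projection near each point of $K_a$, and $\pi_{\varrho_a}(K_a)$ is a compact subset of $\mathcal Y_{\varrho_a}$.*

*Proof.* Fix $r_2\in(r_1,r_c)$ and $M^2$ disjoint intervals in $(r_1,r_2)$, with midpoints $\varrho_a$. Let $\beta_a\ge0$ be smooth and supported in the $a$-th interval, with $\beta_a(\varrho_a)=1$. Let $\zeta\ge0$ be smooth, equal to $1$ on $[0,r_2]$, and zero beyond $(r_2+r_c)/2$. Let $b_a=b_0^{(L)}$ be the output of the smooth network
$$
b_j^{(0)}=0,\qquad b_j^{(l)}=\sum_{i\ne k\in\mathcal N(j)}\zeta(d_{ji})\,\zeta(d_{jk})\big(\beta_a(d_{ji})+b_i^{(l-1)}\big).
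$$
Each $x\in K$ has fewer than $M^2$ distances, so $b_a(x)=0$ for some $a$.

Suppose instead that an atom $j$, inner at radius $\varrho_a$, is at distance exactly $\varrho_a$ from another atom. Every inner atom has at least two neighbors at distance at most $r_1$. Hence $b_j^{(l)}\ge1$ for all $l\ge1$, and this bound passes along a shortest path to the center. So $b_a(x)\ge1$.

Put $K_a=\{x\in K:b_a(x)\le\frac12\}$. On $K_a$ condition (Y2) holds, so the neighbors of inner atoms are locally constant. Condition (Y3) follows from the definition of $K$, and (Y1) holds after the projection. This proves the second assertion.

Finally, choose a smooth $\lambda\ge0$ with $\lambda(0)=1$ and $\lambda=0$ on $[\frac12,\infty)$. Near $K$, set $\omega_a=\lambda(b_a)/\sum_{a'}\lambda(b_{a'})$. The denominator is at least $1$ on $K$, so Lemma 5.1 applies. ∎

**Proposition 5.6 (Approximation outside a thin layer).** *Let $\varepsilon\in\mathcal F^\kappa_{R_c}$. For each $h\in(0,1]$ there are a smooth network output $\varepsilon_h$ and a set $V_h\subset K$ of volume at most $Ch^q$ such that*
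$$
|\partial^\alpha(\varepsilon_h-\varepsilon)|\le Ch^{-|\alpha|}\,\mathbf 1_{V_h}\quad\text{almost everywhere on }K,\qquad|\alpha|\le\kappa .
$$
*The constant $C$ does not depend on $h$.*

*Proof.* Let $V_h=\{x\in K:\operatorname{dist}(x,Z)\le3h\}$. A semialgebraic set lies in a real algebraic set of the same dimension [2]. Within a fixed ball, the $h$-neighborhood of a real algebraic set of codimension at least $q$ has volume $O(h^q)$ [19]. Lemma 5.2 thus gives the volume bound.

On each stratum, convolve the indicator of $\{\operatorname{dist}(\cdot,Z)>2h\}$ with a radial mollifier of radius $h$. The resulting function $\chi_h$ is $G$-invariant, vanishes near $Z$, and equals $1$ where $\operatorname{dist}(\cdot,Z)>3h$. It satisfies $|\partial^\alpha\chi_h|\le Ch^{-|\alpha|}$.

Lemma 5.4 gives functions $F_a$ with $F_a\circ\Phi_{\varrho_a}=\chi_h\varepsilon$ on $\pi_{\varrho_a}(K_a)$. By Lemma 5.1,
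$$
\varepsilon_h=\sum_a\omega_a\cdot(F_a\circ\Phi_{\varrho_a})
$$
is a smooth network output. By (5.2) and Lemma 5.5,
$$
\varepsilon-\varepsilon_h=\varepsilon\sum_a\omega_a\cdot(1-\chi_h\circ\pi_{\varrho_a})\qquad\text{on }K .
$$
The right side is $C^\kappa$ near $K$, and its derivatives on $K$ are bounded by $Ch^{-|\alpha|}$.

Properties (Z1) and (Z2) persist when atoms are added, so $\operatorname{dist}(x,Z)\le\operatorname{dist}(\pi_{\varrho_a}x,Z)$. The right side therefore vanishes near each point of $K\setminus V_h$. Two $C^\kappa$ functions that agree on $K$ have the same derivatives almost everywhere on $K$, which completes the proof. ∎

## 6. Sharp Universal Approximation Theorem

We now pass from environments to ensembles and combine the two bounds.

**Theorem 6.1 (Overlap threshold).** *Fix $r_0,r_1,r_c,R_c,L,\xi$ and $\varepsilon\in\mathcal F^\kappa_{R_c}$.*

1. *If $m\ge\kappa p+3$, then for every $\delta>0$ there is one $L$-layer HGNN with $e_0+e_\kappa<\delta$ in all $m$-admissible ensembles.*
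2. *If $m<\kappa p+3$, there is $C$ such that for every $\delta\in(0,1]$ one $L$-layer HGNN satisfies, in all $m$-admissible ensembles,*
$$e_0\le\delta,\qquad e_\kappa\le C\,\delta^{\,1-\kappa p/(m-3)} .$$

*Neither the threshold nor the exponent can be improved. If $m<\kappa p+3$, then in the ladder ensemble every two-hop model has $e_\kappa\ge c>0$, and every two-hop model with $e_0\le\delta$ has $e_\kappa\ge c\,\delta^{\,1-\kappa p/(m-3)}$.*

*Proof.* The last assertion is Theorem 3.1.

*Step 1: from environments to ensembles.* Let $v$ be the difference between a network output and $\varepsilon$, so that $u=\sum_jv(x^{(j)})$. The function $v$ ignores atoms beyond $\max\{Lr_c,R_c\}<\bar R$. We may therefore truncate each $x^{(j)}$ to an element of $K$. Jensen's inequality and (2.2), applied on the finitely many strata of $K$, give
$$
e_0^p\le\frac1N\,\mathbb E\sum_j|v(x^{(j)})|^p\le C\|v\|^p_{L^p(K)} .
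$$
Each term $v(x^{(j)})$ involves at most $M$ atoms, and each atom enters at most $M$ terms. A derivative with respect to the center is minus the sum of the derivatives with respect to the other atoms. Applying (2.2) to the derivatives of $v$ thus gives
$$
e_\kappa^p\le C\sum_{1\le|\alpha|\le\kappa}\|\partial^\alpha v\|^p_{L^p(K)} .
$$
The constants do not depend on $N$ or on the ensemble. By Lemma 5.1, it remains to bound these norms for smooth networks.

*Step 2: the case $\kappa p\ne q$.* For $v_h=\varepsilon_h-\varepsilon$, Proposition 5.6 gives
$$
\|\partial^\alpha v_h\|_{L^p(K)}\le Ch^{q/p-|\alpha|},\qquad|\alpha|\le\kappa. \tag{6.1}
$$
If $\kappa p<q$, let $h\to0$. If $\kappa p>q$, take $h$ to be a small fixed multiple of $\delta^{p/q}$.

*Step 3: the case $\kappa p=q$.* The norms in (6.1) are bounded, and the functions vanish almost everywhere outside $V_h$. For $g$ in the dual space $L^{p'}(K)$,
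$$
\Big|\int_Kg\,\partial^\alpha v_h\Big|\le C\,\|g\mathbf 1_{V_h}\|_{L^{p'}(K)}\longrightarrow0\qquad(h\to0),
$$
because $p'<\infty$. So the tuple $(\partial^\alpha v_h)_{|\alpha|\le\kappa}$ tends weakly to zero in $L^p(K)$. By Mazur's lemma, suitable finite convex combinations tend to zero in norm. A convex combination of the $\varepsilon_h$ is a smooth network output by Lemma 5.1. ∎

The simulation of the HGNN by DPA3 in [12] can be made exact for smooth networks, so it also transfers the derivative estimates.

**Corollary 6.2 (Overlap threshold for DPA3).** *Theorem 6.1 holds for the $L$-layer DPA3 architecture of [12], with sequential updates, both cutoffs equal to $r_c$, and both switch functions equal to $s$.*

*Proof.* The lower bound holds because DPA3 is a two-hop model. For the upper bound, keep $d_{ji}$ and $\cos\theta_{ijk}$ in fixed edge and angle coordinates. Let each layer write into fresh coordinates, initially zero, so that the residual connections have no effect.

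The edge self-message copies $n_j^{(l-1)}$ and $n_i^{(l-1)}$ to the edge $(j,i)$, and the angle self-message is zero. The angle-to-edge update has weight $s(d_{ji})s(d_{jk})$, and we give it the message $\rho_l(t_{ik})/s(d_{ji})$. This message is smooth, since every $\rho_l$ used in §5 vanishes for $d_{ji}$ near $r_c$ and beyond. The edge-to-node update sums the results with weight $s(d_{ji})$ and applies $\psi_l$.

This reproduces (2.1) exactly. The smooth maps are then replaced by MLPs as in Lemma 5.1. ∎

## 7. Discussion and perspective

The genericity and overlap hypotheses of [12] play different roles in an ensemble. Equidistant neighbors and cutoff crossings occur on hypersurfaces, but the network can pass through them without loss. A coplanar overlap can destroy information, and its codimension $m-3$ sets the threshold. Theorem 3.1 does not contradict [12], whose compact sets stay away from coplanar overlaps. It shows that the omitted region, however small its probability, can dominate the force error.

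The obstruction also bears on the choice of geometric inputs. The ladder energy is a smooth function of the distances between atoms at most three bonds apart. Access to such distances therefore removes the obstruction in this example, while no increase in depth does. The conclusion of [12] that features beyond bond angles are unnecessary extends to mean-square forces when $m\ge5$, but not when $m=4$.

The threshold is a worst-case statement over ensembles with a given overlap. For dense phases at generous cutoffs, where bonds share many atoms, Theorem 6.1 is a guarantee for forces and Hessians. The lower bound concerns narrow structures and short cutoffs. Its constant depends on the Boltzmann weights of the two conformations and of the region joining them, and it may be small.

Two questions remain open. The first is the exact threshold for an individual bond graph, where a thin overlap may be bypassed along other paths. The second is the size of the approximating networks, which our construction does not bound in terms of the accuracy.
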